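# Estimating the SVM Functional from Sloppy Labels at the Optimal Rate on Every Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the noise-free SVM functional can be estimated, uniformly over a ball of classifiers, when labels are flipped with class-dependent probabilities. Stempfel and Ralaivola gave a worst-case bound for an unbiased functional. We identify the minimax error for *every* set of inputs and every noise vector, up to universal constants. It is given by a semidefinite program in the Gram matrix, and it is attained in polynomial time by a biased functional that filters the inputs. The unbiased functional can need more data than ours by a factor as large as the variance of the corrected labels. We also give a learning algorithm based on the same filter.

## 1 Introduction

This paper is concerned with recovering the objective of a Support Vector Machine (SVM) from *sloppy labels*: each label $y$ is flipped independently with a known probability $\eta^y$. Let $K=1/(1-\eta^+-\eta^-)$. Stempfel and Ralaivola [15] built an unbiased estimate of the noise-free hinge functional. For $n$ independent inputs of norm at most $R$, they proved that it is $\varepsilon$-accurate on the ball $\|w\|\le W$, with probability $1-\delta$, once $n$ is of order

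$$K^2(1+RW)^2\,\varepsilon^{-2}\ln(4/\delta).\tag{1}$$

We replace this sufficient condition with a characterization. Let $G$ be the Gram matrix of arbitrary inputs, and let $v\le K^2$ be the largest variance of a debiased label. We prove that the minimax root mean square of the uniform error is, up to universal constants,

$$\frac Wn\Big(\min_{\Lambda\succeq0\text{ diagonal}}\ \operatorname{tr}\Lambda+v\operatorname{tr}(G-\Lambda)_+\Big)^{1/2},$$

where $(\cdot)_+$ is the positive part of a symmetric matrix. When $v\ge1$, we also determine the minimax error at every confidence level $\delta\le1/100$. These are Propositions 1 and 3. For independent inputs, (1) improves to

$$W^2(R^2+\max(1,v)\,\tau)\,\varepsilon^{-2}\ln(3/\delta),$$

where $\tau\le R^2$ sums only those eigenvalues of the second moment operator that exceed $(\varepsilon/16W)^2$.

Section 2 states the problem and relates it to earlier work. Section 3 presents the new functional, the matching bounds and an optimization method. Section 4 evaluates the rate on examples.

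## 2 Formal Setting and Motivations

### 2.1 Notation

The inputs $x_1,\dots,x_n$ are fixed points of a separable Hilbert space. We write $(Xw)_i=\langle w,x_i\rangle$ and $G=XX^*$, and we may restrict $w$ to the span of the inputs. Scalar functions act on vectors coordinatewise, $\|M\|$ is the operator norm, and $c,C$ denote positive universal constants.

The true labels $y\in\{-1,+1\}^n$ are arbitrary. We observe independent labels $t_i$ with $\mathbb P(t_i=-y_i)=\eta^{y_i}$, where $\rho=\eta^++\eta^-<1$. Put

$$\hat y_i=K(t_i+\eta^+-\eta^-),\qquad v=4K^2\max_{y=\pm1}\eta^y(1-\eta^y),\qquad\bar v=\max(1,v),$$

and let $y^\star$ be a class attaining this maximum. The variables $\xi_i=\hat y_i-y_i$ are independent and centered, with $|\xi_i|\le2K$. Their variance is at most $v$, with equality if $y_i=y^\star$.

The larger noise rate lies in $[\rho/2,\rho]$, so concavity gives $v\ge2K^2\rho(1-\rho)=2(K-1)$. If $\rho<1/5$, then $v\le4K^2\rho(1-\rho)<1$. Hence

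$$K\le\tfrac32\bar v,\qquad\text{and}\qquad\rho\ge\tfrac13\ \Rightarrow\ v\ge1\ \Rightarrow\ \rho\ge\tfrac15.\tag{2}$$

As in [12], we split the hinge loss $\ell(u)=\max(0,1-u)$ into even and odd parts:

$$\ell(yu)=\ell_e(u)-y\varphi(u),\qquad\ell_e(u)=\frac{\ell(u)+\ell(-u)}2,\qquad\varphi(u)=\frac{\ell(-u)-\ell(u)}2.$$

The function $\varphi$ is odd, with slope $1$ on $[-1,1]$ and $1/2$ elsewhere. For $a\in\mathbb R^n$, let

$$\mu_a(w)=\frac1n\sum_i\big[\ell_e(\langle w,x_i\rangle)-a_i\varphi(\langle w,x_i\rangle)\big].$$

Then $\mu_y$ is the noise-free fitting term of the SVM, and $\mu_{\hat y}$ is the fitting term of SloppySVM [15]. Finally, set

$$\|f\|_W=\sup_{\|w\|\le W}|f(w)|,\qquad N_r(a)=\sup_{\|w\|\le r}\langle a,\varphi(Xw)\rangle,\qquad N=N_W.$$

Since $\varphi$ is odd, $N_r$ is a seminorm and $\|\mu_a-\mu_{a'}\|_W=N(a-a')/n$.

**Tackled problem.** An *estimate* is any function $f(w)$ computed, possibly with independent randomization, from the inputs, the noise rates and $t$. For given inputs, we ask how small $\|f-\mu_y\|_W$ can be made, in the worst case over $y$.

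### 2.2 Main Motivation: the Cost of Heavy Noise

For symmetric noise, $v=K^2-1$. For positive and unlabeled data, where $\eta^-=0$ and a fraction $1/K$ of the positive points is labeled, $v=4(K-1)$. In both cases $v$ can be large, so it matters which part of the data has to pay for it.

Natarajan et al. [10] extend the unbiased correction to all Lipschitz losses, with a bound of order $K$ times the Rademacher complexity. Van Rooyen and Williamson [16] treat general corruptions and give lower bounds in the worst case over distributions. Patrini et al. [12] confine the noise to the estimation of one mean vector, but they need a linear odd part, which the hinge loss does not have. These upper bounds concern the unbiased functional. Proposition 4 shows that it pays the factor $v$ on the whole trace of $G$, so no sharper analysis of it can reach our rate.

The closest method is that of Juditsky and Nemirovski [5]. They estimate a *linear* image of a signal in Gaussian noise by semidefinite programming, within a logarithmic factor of the minimax risk. Our program is a variant of theirs for a box, and like them we follow Pinsker's idea of a Gaussian prior. Spectral shrinkage of kernel means appears in [9]. Our setting adds two difficulties: the set $\{\varphi(Xw):\|w\|\le W\}$ is not an ellipsoid, and the posterior under label flips is not Gaussian. Lemma 5 handles both. We know of no earlier characterization of the minimax error in this problem for given inputs.

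## 3 Proposed Approach

### 3.1 A Version of SloppySVM with Filtered Inputs

For $\alpha,\beta\ge0$, define

$$\Psi(\alpha,\beta)=\min\big\{\operatorname{tr}\Lambda+\alpha\operatorname{tr}M+\beta\|M\|\ :\ \Lambda\succeq0\text{ diagonal},\ M\succeq0,\ G\preceq\Lambda+M\big\}.\tag{3}$$

By monotonicity of eigenvalues, $M=(G-\Lambda)_+$ is optimal for a given $\Lambda$.

**Lemma 1.** *The following hold.*

*(a) $\Psi(\alpha,0)=\max\{\operatorname{tr}GQ:0\preceq Q\preceq\alpha I,\ Q_{ii}\le1\ \forall i\}$, and every maximizer has $(GQ)_{ii}\ge0$ for all $i$.*

*(b) $\Psi(0,\beta)=\max\{\operatorname{tr}GQ:Q\succeq0,\ \operatorname{tr}Q\le\beta,\ Q_{ii}\le1\ \forall i\}$.*

*(c) $\Psi(\alpha,\beta)\le\Psi(\alpha,0)+\Psi(0,\beta)$, and $\Psi(k\alpha,0)\le k\Psi(\alpha,0)$ for $k\ge1$.*

*Proof.* For symmetric $A$, we have $\alpha\operatorname{tr}A_+=\max_{0\preceq Q\preceq\alpha I}\operatorname{tr}AQ$ and $\beta\|A_+\|=\max_{Q\succeq0,\operatorname{tr}Q\le\beta}\operatorname{tr}AQ$. Take $A=G-\Lambda$. Both sets of matrices $Q$ are convex and compact, so we may exchange minimum and maximum. Minimizing $\sum_i\Lambda_{ii}(1-Q_{ii})$ then yields the constraints $Q_{ii}\le1$.

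Let $Q$ be a maximizer in (a), and let $H=I-he_ie_i^\top$ with $0<h<1$. Then $HQH$ is feasible, with value $\operatorname{tr}GQ-2h(GQ)_{ii}+O(h^2)$. Hence $(GQ)_{ii}\ge0$.

For the first part of (c), add the optimal diagonal matrices of the two programs and use monotonicity of eigenvalues. The second part is immediate from (3). □

Given a feasible pair $(\Lambda,M)$, define the *filtered inputs* $\tilde x_i$ as the rows of

$$\tilde X=M(\Lambda+M)^\dagger X,$$

where $\dagger$ denotes the pseudo-inverse.

**Lemma 2.** *We have $\tilde X\tilde X^*\preceq M$. Moreover, for all $a\in\mathbb R^n$ and all $w$,*

$$\sum_i|a_i|\,|\langle w,x_i-\tilde x_i\rangle|\le\|w\|\Big(\sum_i\Lambda_{ii}a_i^2\Big)^{1/2}.$$

*Proof.* Let $A=\Lambda+M$. As $G\preceq A$, the range of $X$ lies in that of $A$, so $X-\tilde X=\Lambda A^\dagger X$. For $B\in\{\Lambda,M\}$, we have $0\preceq B\preceq A$, and thus $BA^\dagger GA^\dagger B\preceq BA^\dagger B\preceq B$.

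The case $B=M$ is the first claim. The case $B=\Lambda$ gives $\|(X-\tilde X)^*a\|^2\le\sum_i\Lambda_{ii}a_i^2$. Choosing the signs of the $a_i$ gives the second claim. □

Let $[u]_b$ denote $u$ clipped to $[-b,b]$. The functional we propose is

$$\tilde\mu(w)=\frac1n\sum_i\Big[\ell_e(\langle w,x_i\rangle)-\hat y_i\,\varphi\big([\langle w,\tilde x_i\rangle]_b\big)\Big].\tag{4}$$

The choice $\Lambda=0$, $M=G$, $b=\infty$ recovers SloppySVM. The filter needs only $G$, so it applies to kernels. Program (3) is semidefinite. Our upper bounds hold for any feasible pair, with its objective value in place of $\Psi$, so an approximate solution computed in polynomial time suffices.

### 3.2 Uniform Closeness of the Filtered Functional

We first recall three results. Below, $\kappa$ is a vector of independent uniform signs.

**Theorem 1 (Ledoux and Talagrand [8, (4.20)]).** *Let $T\subset\mathbb R^n$ be bounded, $F$ convex and nondecreasing, and each $\psi_i$ 1-Lipschitz with $\psi_i(0)=0$. Then*

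$$\mathbb EF\Big(\sup_{u\in T}\sum_i\kappa_i\psi_i(u_i)\Big)\le\mathbb EF\Big(\sup_{u\in T}\sum_i\kappa_iu_i\Big).$$

**Theorem 2 (Klein and Rio [6]).** *Let $Z=\sup_w\sum_if_{i,w}(\xi_i)$, with countably many $w$ and independent $\xi_i$. Suppose that the summands are centered and bounded in absolute value by $U$, and that each sum has variance at most $V$. Then, for $x>0$,*

$$\mathbb P(Z\ge\mathbb EZ+x)\le\exp\Big(-\frac{x^2}{2V+4U\mathbb EZ+3Ux}\Big).$$

*In particular, $Z\le2\mathbb EZ+\sqrt{2VL}+4UL$ with probability at least $1-e^{-L}$.*

**Theorem 3 (Nesterov [11]).** *For $A,Q\succeq0$, there is a vector $a$ with $a_i^2=Q_{ii}$ and $a^\top Aa\ge\frac2\pi\operatorname{tr}AQ$. Dually, there is a diagonal $\Lambda\succeq A$ with $\operatorname{tr}\Lambda\le\frac\pi2\max_{a\in\{\pm1\}^n}a^\top Aa$.*

**Lemma 3.** *Let $\zeta$ have independent symmetric coordinates. Let $A$ be a linear map into $\mathbb R^n$, let $\psi$ be odd and 1-Lipschitz, and let $p\ge1$. Then*

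$$\mathbb E\Big(\sup_{\|w\|\le r}\langle\zeta,\psi(Aw)\rangle\Big)^p\le r^p\,\mathbb E\|A^*\zeta\|^p,\qquad\mathbb EN(\zeta)^2\ge\frac{W^2}4\sum_i\|x_i\|^2\,\mathbb E\zeta_i^2.$$

*Proof.* Condition on the $|\zeta_i|$ and discard those that vanish. Theorem 1, applied to the maps $u\mapsto|\zeta_i|\psi(u/|\zeta_i|)$, gives the first bound. The same argument with the 1-Lipschitz map $\varphi^{-1}/2$, applied to the vectors $\varphi(Xw)$, gives the second. □

**Proposition 1.** *For all inputs, noise rates, $W>0$ and $y\in\{\pm1\}^n$, the following hold.*

*(a) If $(\Lambda,M)$ is optimal for $\Psi(v,0)$ and $b=\infty$, then*

$$\big(\mathbb E\|\tilde\mu-\mu_y\|_W^2\big)^{1/2}\le\frac{\sqrt3\,W}n\sqrt{\Psi(v,0)}.$$

*(b) Let $\delta\in(0,1)$ and $L=\ln(1/\delta)$. If $(\Lambda,M)$ is optimal for $\Psi(v,\bar vL)$ and $b=W\sqrt{\|M\|/(32KL)}$, then with probability at least $1-\delta$,*

$$\|\tilde\mu-\mu_y\|_W\le\frac{6W}n\sqrt{\Psi(v,\bar vL)}.$$

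*Proof.* If $M=0$, then $\tilde X=0$ and Lemma 2 bounds the error by $W\sqrt{\operatorname{tr}\Lambda}/n$. Assume $M\ne0$, and let

$$Z=\sup_{\|w\|\le W}\langle\xi,\varphi([\tilde Xw]_b)\rangle,$$

which is a seminorm of $\xi$. Lemma 2 and the inequality $(|u|-b)_+\le u^2/(4b)$ give

$$n\|\tilde\mu-\mu_y\|_W\le W\sqrt{\operatorname{tr}\Lambda}+\frac{W^2\|M\|}{4b}+Z.\tag{5}$$

Let $\xi'$ be an independent copy of $\xi$. By Jensen's inequality and Lemma 3,

$$\mathbb EZ^2\le W^2\,\mathbb E\|\tilde X^*(\xi-\xi')\|^2\le2vW^2\operatorname{tr}M.$$

Part (a) follows from (5) and the Cauchy–Schwarz inequality.

For (b), apply Theorem 2 on a countable dense set of vectors $w$, with $U=2Kb$ and $V=vW^2\|M\|$. Our choice of $b$ and (2) give

$$\frac{W^2\|M\|}{4b}+4UL=W\sqrt{8KL\|M\|}\le W\sqrt{12\bar vL\|M\|}.$$

With probability at least $1-\delta$, the right side of (5) is therefore at most

$$W\Big[\sqrt{\operatorname{tr}\Lambda}+\sqrt{8v\operatorname{tr}M}+(\sqrt2+\sqrt{12})\sqrt{\bar vL\|M\|}\Big].$$

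Cauchy–Schwarz concludes, since $1+8+(\sqrt2+\sqrt{12})^2<36$. □

The feasible pair $(0,G)$ already gives an error of at most $6KRW\sqrt{(1+L)/n}$, which implies the sample size (1). Optimizing the pair gives more.

**Proposition 2.** *Let the pairs $(x_i,y_i)$ be i.i.d. with $\|x_i\|\le R$. Let $\tau$ be the sum of the eigenvalues of $\mathbb E\,x\otimes x$ that exceed $(\varepsilon/16W)^2$. If*

$$n\ge C\,\frac{W^2(R^2+\bar v\tau)}{\varepsilon^2}\ln\frac3\delta,$$

*then the functional of Proposition 1(b), at level $\delta/3$, satisfies $\|\tilde\mu-\mu_y\|_W<\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Put $L=\ln(3/\delta)\ge1$. Write $x=x^\parallel+x^\perp$, where $x^\parallel$ is the projection on the eigenvectors counted in $\tau$. Then $G=G^\parallel+G^\perp$.

For $\|w\|\le1$, we have $\mathbb E|\langle w,x^\perp\rangle|\le\varepsilon/(16W)$. Symmetrization, Theorem 1 and the bounded differences inequality [3] give, with probability at least $1-\delta/3$,

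$$\max_{a\in\{\pm1\}^n}\sqrt{a^\top G^\perp a}=\sup_{\|w\|\le1}\sum_i|\langle w,x_i^\perp\rangle|\le\frac{n\varepsilon}{16W}+2R\sqrt n+R\sqrt{nL/2}.$$

Next, $\mathbb Ee^Y\le e^{2\mathbb EY}$ for any $Y\in[0,1]$. By Markov's inequality, $\operatorname{tr}G^\parallel\le2n\tau+R^2L$ with probability at least $1-\delta/3$.

Bound (3) using $M=G^\parallel$ and the matrix $\Lambda\succeq G^\perp$ of Theorem 3. Since $6\sqrt{\pi/2}<8$, Proposition 1(b), applied conditionally on the sample, gives with overall probability at least $1-\delta$

$$\|\tilde\mu-\mu_y\|_W\le\frac\varepsilon2+C'W\Big(R\sqrt{\frac Ln}+\sqrt{\frac{\bar v\tau L}n}+\frac{\sqrt{\bar v}\,RL}n\Big),$$

where $C'$ is universal. If $\tau=0$, then $G^\parallel=0$ and the last two terms can be omitted. Otherwise $\sqrt\tau>\varepsilon/(16W)$, so $\sqrt{\bar v}RW/\varepsilon\le8W^2(R^2+\bar v\tau)/\varepsilon^2$. In both cases the bound is below $\varepsilon$ for $C$ large enough. □

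### 3.3 Optimality on Every Sample

We now show that no estimate does better, whatever the inputs. We need two more classical results and two lemmas.

**Theorem 4 (Latała and Oleszkiewicz [7]).** *Every seminorm $F$ on $\mathbb R^n$ satisfies $\mathbb EF(\kappa)^2\le2(\mathbb EF(\kappa))^2$.*

**Theorem 5 (Gaussian inequalities; [3, Ch. 5] and Pisier [13]).** *Let $g,\tilde g$ be independent standard Gaussian vectors with law $\gamma$.*

*(a) A smooth positive density $h$ with respect to $\gamma$ satisfies $\mathrm{KL}(h\gamma\,\|\,\gamma)\le\frac12\int\|\nabla\ln h\|^2h\,d\gamma$.*

*(b) If $F$ is $l$-Lipschitz and $\mathbb EF(g)=0$, then $\mathbb Ee^{F(g)}\le e^{l^2/2}$.*

*(c) If $m:\mathbb R^n\to\mathbb R^n$ is smooth and Lipschitz, with Jacobian $Dm$ and $\mathbb Em(g)=0$, then $\mathbb EF(m(g))\le\mathbb EF(\frac\pi2Dm(g)\tilde g)$ for every convex $F$.*

The first lemma uses the standard representation of label noise by erasures (see, e.g., [16]).

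**Lemma 4.** *Let the $\zeta_i$ be independent, equal to $+1$ and to $-1$ with probability $\rho/2$ each, and to $0$ otherwise. Let $y$ be uniform on $\{\pm1\}^n$, let $f$ be any estimate, and put $E=n\|f-\mu_y\|_W$. Then, for all $p\ge1$ and $x$,*

$$\mathbb EE^p\ge\mathbb EN(\zeta)^p,\qquad\mathbb P(E\ge x)\ge\tfrac12\mathbb P(N(\zeta)\ge x).$$

*Proof.* We may assume $\rho>0$. Put each index in a set $J$ independently with probability $\rho$. Outside $J$, set $t_i=y_i$. Inside $J$, set $t_i=+1$ with probability $\eta^-/\rho$ and $t_i=-1$ otherwise, regardless of $y_i$. This generates the correct noise.

Let $y'$ be $y$ with its signs reversed on $J$. Then $(y,t,J)$ and $(y',t,J)$ have the same law, and $(y-y')/2$ has the law of $\zeta$. The triangle inequality gives

$$\tfrac12\big(n\|f-\mu_y\|_W+n\|f-\mu_{y'}\|_W\big)\ge N\big((y-y')/2\big),$$

and both claims follow. □

The next lemma is the main step. It compares a signal with a second draw from its posterior, a standard device that was recently applied to Gaussian suprema in [17]. We bound mutual information by Fisher information as in [1], and we chain mutual information in the spirit of [2].

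**Lemma 5.** *Let $s>0$, suppose $\Psi_s:=\Psi(s,0)>0$, and let $Q$ be a maximizer in Lemma 1(a) for $\alpha=s$. For a standard Gaussian vector $g$, put*

$$z=Q^{1/2}g,\qquad m=\tfrac12\sin z.$$

*Let $T$ be a finitely valued observation whose likelihood $p(T|g)$ is positive, smooth and Lipschitz in $g$. Assume that its Fisher information matrix about $g$ is everywhere at most $\theta I$, where $\theta=1/500$. Let $g'$ be a conditionally independent copy of $g$ given $T$, and define $m'$ from $g'$ in the same way. Then*

$$\mathbb P\big(N(m-m')\ge10^{-5}\,W\sqrt{\Psi_s}\big)\ge5\cdot10^{-7}.$$

*Proof.* Let $(\Lambda,M)$ be optimal for $\Psi_s$, with filtered inputs $\tilde X$. Set

$$r=W/2400,\qquad w=rX^*z/\sqrt{\Psi_s},\qquad\Delta=\langle m-m',\varphi(Xw)\rangle.$$

The vector $w$ is Gaussian, with $\mathbb E\|w\|^2=r^2$. We estimate the first two moments of $\Delta$.

*The term in $m$.* Let $(A,B)$ be centered and jointly Gaussian, with $\mathbb EA^2\le1$. Put $A_h=hA+\sqrt{1-h^2}A'$, where $A'$ is a copy of $A$ independent of $(A,B)$. Gaussian interpolation gives

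$$\mathbb E[\sin(A)\varphi(B)]=\mathbb E[AB]\int_0^1\mathbb E[\cos(A_h)\varphi'(B)]\,dh.$$

Since $|\varphi'-\frac34|\le\frac14$, the integrand is at least $\frac34e^{-1/2}-\frac14>\frac15$. Take $A=z_i$ and $B=(Xw)_i$. Then $\mathbb E[AB]=r(GQ)_{ii}/\sqrt{\Psi_s}$, which is nonnegative by Lemma 1(a). Summing over $i$,

$$\mathbb E\langle m,\varphi(Xw)\rangle\ge r\sqrt{\Psi_s}/10.\tag{6}$$

*An information bound.* Let $\Pi$ be an orthogonal projection of rank $d$. The gradient of $\ln p(T|\Pi g)$ with respect to $\Pi g$ equals $\mathbb E[\Pi\nabla_g\ln p(T|g)\mid T,\Pi g]$. Apply Theorem 5(a) to the posterior of $\Pi g$, average over $T$, and use Jensen's inequality. This bounds the mutual information:

$$I(T;\Pi g)\le\tfrac12\mathbb E\|\Pi\nabla_g\ln p(T|g)\|^2\le d\theta/2.\tag{7}$$

The same bound follows for every linear image of $g$ of rank at most $d$.

*The term in $m'$.* We treat $\varphi(Xw)-\varphi(\tilde Xw)$ and $\varphi(\tilde Xw)$ separately. Let $\bar m=\mathbb E[m|T]=\mathbb E[m'|T,g]$. Each $m_i$ is centered and lies in an interval of length $1$. Pinsker's inequality and (7) thus give $\mathbb E\bar m_i^2\le I(T;z_i)/2\le\theta/4$. By Lemma 2 and Cauchy–Schwarz,

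$$\mathbb E\langle m',\varphi(Xw)-\varphi(\tilde Xw)\rangle\le\mathbb E\Big[\|w\|\Big(\sum_i\Lambda_{ii}\bar m_i^2\Big)^{1/2}\Big]\le\frac r2\sqrt{\theta\operatorname{tr}\Lambda}.\tag{8}$$

Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\tilde X^*\tilde X$, padded with zeros. Let $P_j$ project on the first $2^j-1$ eigenvectors, so that $P_0=0$. Then $\varphi(\tilde Xw)$ is the finite sum, over $j\ge0$, of

$$U_j=\varphi(\tilde XP_{j+1}w)-\varphi(\tilde XP_jw).$$

Put $r_j^2=\mathbb E\|(P_{j+1}-P_j)w\|^2$. Then $\sum_jr_j^2=r^2$ and $\mathbb E\|U_j\|^2\le\nu_{2^j}r_j^2$. The vector $U_j$ is a function of $P_{j+1}w$, and $m'$ is independent of $g$ given $T$. Data processing and (7) give

$$I(m';U_j)\le I(T;P_{j+1}w)\le2^j\theta.$$

The map $g\mapsto m$ is $(\sqrt s/2)$-Lipschitz, so $\mathbb Ee^{\langle a,m'\rangle}\le e^{s\|a\|^2/8}$ for all $a$, by Theorem 5(b). The variational formula for relative entropy then gives, for all $\lambda>0$,

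$$\lambda\,\mathbb E\langle m',U_j\rangle-\frac{\lambda^2s}8\,\mathbb E\|U_j\|^2\le I(m';U_j).$$

Optimizing over $\lambda$ yields $\mathbb E\langle m',U_j\rangle\le r_j(\theta s\,2^{j-1}\nu_{2^j})^{1/2}$. Since the eigenvalues decrease, $\sum_j2^{j-1}\nu_{2^j}\le\sum_k\nu_k\le\operatorname{tr}M$. By Cauchy–Schwarz,

$$\mathbb E\langle m',\varphi(\tilde Xw)\rangle\le r\sqrt{\theta s\operatorname{tr}M}.\tag{9}$$

The bounds (8) and (9) sum to at most $r\sqrt{5\theta\Psi_s/4}=r\sqrt{\Psi_s}/20$. Together with (6), this gives

$$\mathbb E\Delta\ge r\sqrt{\Psi_s}/20.$$

*The second moment.* For $q>0$, define $\tilde N_q$ like $N_q$, with $\tilde X$ in place of $X$. Given $g$, the vector $Dm(g)\tilde g$ is Gaussian with covariance at most $sI/4$. Theorem 5(c), Jensen's inequality and Lemma 3 give

$$\mathbb E\tilde N_q(m)^4\le(\pi\sqrt s/4)^4\,\mathbb E\tilde N_q(\tilde g)^4\le3(\pi/4)^4q^4(s\operatorname{tr}M)^2.$$

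By Lemma 2, $N_q(m)\le\frac q2\sqrt{\operatorname{tr}\Lambda}+\tilde N_q(m)$. Hence $(\mathbb EN_q(m)^4)^{1/4}\le2q\sqrt{\Psi_s}$. As $m'$ has the law of $m$, we get $(\mathbb EN_q(m-m')^4)^{1/2}\le16q^2\Psi_s$.

Split the probability space into the events $\|w\|\le r$ and $2^{j-1}r<\|w\|\le2^jr$, for $j\ge1$. Since $\mathbb E\|w\|^8\le105r^8$, the $j$th of the latter has probability at most $105\cdot2^{-8(j-1)}$. Cauchy–Schwarz on each event gives

$$\mathbb E\Delta^2\le16r^2\Psi_s\Big(1+\sqrt{105}\sum_{j\ge1}4^j\,16^{-(j-1)}\Big)\le900\,r^2\Psi_s.$$

By the Paley–Zygmund inequality, $\Delta\ge r\sqrt{\Psi_s}/40$ with probability at least $1200^{-2}$. Also $\mathbb P(\|w\|>W)\le2400^{-2}$, and $\Delta\le N(m-m')$ whenever $\|w\|\le W$. Thus $N(m-m')\ge W\sqrt{\Psi_s}/96000$ with probability at least $3\cdot2400^{-2}$. □

**Proposition 3.** *There is a universal $c>0$ such that the following hold for all inputs, all $W>0$ and every estimate $f$.*

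*(a) For all noise rates,*

$$\max_y\big(\mathbb E\|f-\mu_y\|_W^2\big)^{1/2}\ge\frac{cW}n\sqrt{\Psi(v,0)}.$$

*(b) Let $v\ge1$, $0<\delta\le1/100$ and $L=\ln(1/\delta)$. If $\mathbb P(\|f-\mu_y\|_W>\varepsilon)\le\delta$ for every $y$, then*

$$\varepsilon\ge\frac{cW}n\sqrt{\Psi(v,vL)}.$$

*Proof.* We may assume $G\ne0$. We prove (b) in three steps, noting that its hypothesis extends to random $y$ by conditioning.

*Step 1: $W\sqrt{\operatorname{tr}G}\le46n\varepsilon$.* Take $\zeta$ as in Lemma 4, with support $J$. The sum $S_J=\sum_{i\in J}\|x_i\|^2$ lies in $[0,\operatorname{tr}G]$, and its mean is at least $\operatorname{tr}G/5$ by (2). Hence

$$\mathbb P(S_J\ge\operatorname{tr}G/16)\ge\tfrac15-\tfrac1{16}>\tfrac18.$$

Given $J$, Lemma 3 and Theorem 4 show that $N(\zeta)$ has mean at least $W\sqrt{S_J/8}$. By Theorem 4 and Paley–Zygmund, it reaches a quarter of its conditional mean with probability at least $9/32$. Lemma 4 now gives $n\|f-\mu_y\|_W\ge W\sqrt{\operatorname{tr}G}/46$ with probability at least $1/64>\delta$, which proves the claim.

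*Step 2: $W\sqrt{\Psi(v,0)}\le Cn\varepsilon$.* Let $s=v/25500$, and draw $g,z,m$ as in Lemma 5. Given $g$, draw $51$ independent label vectors, each with independent coordinates and mean $m$. Corrupt them independently, and let $T$ collect the noisy labels.

A noisy label at position $i$ equals $+1$ with probability

$$p(z_i)=\frac{1+m_i}2(1-\eta^+)+\frac{1-m_i}2\eta^-.$$

We have $|p'|\le1/(4K)$. Both weights are at least $1/4$, so concavity gives $p(1-p)\ge v/(16K^2)$. The Fisher information $p'^2/(p(1-p))$ of this label about $z_i$ is therefore at most $1/v$. That of $T$ about $g$ is at most $51Q/v\preceq I/500$, so Lemma 5 applies.

Run $f$ independently on each of the $51$ samples. For each label vector $y$, symmetrization and Lemma 3 give $\mathbb E[N(y-m)^2\mid g]\le2W^2\operatorname{tr}G$. Thus $N(y-m)\le5W\sqrt{\operatorname{tr}G}$ with conditional probability at least $0.92$. By Step 1, each run is then within $231\varepsilon$ of $\mu_m$ in $\|\cdot\|_W$, with conditional probability at least $0.9$.

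Let $\bar f$ be the pointwise median of the runs. The runs are independent given $g$, so Hoeffding's inequality gives

$$\mathbb P(\|\bar f-\mu_m\|_W>231\varepsilon)\le e^{-2\cdot51\cdot0.4^2}<10^{-7}.$$

The same bound holds for $m'$, because $(g',T)$ has the law of $(g,T)$. So $N(m-m')\le462n\varepsilon$ outside an event of probability at most $2\cdot10^{-7}$. Lemma 5 forces $10^{-5}W\sqrt{\Psi(s,0)}\le462n\varepsilon$. Lemma 1(c) gives $\Psi(v,0)\le25500\,\Psi(s,0)$, which proves the claim.

*Step 3: $W\sqrt{\Psi(0,vL)}\le Cn\varepsilon$.* Let $Q$ be a maximizer in Lemma 1(b) for $\beta=vL$. By Theorem 3, some $w$ with $\|w\|\le W$ has margins $u=Xw$ satisfying

$$\sum_i\sqrt{Q_{ii}}\,|u_i|\ge W\sqrt{2\Psi(0,vL)/\pi}.$$

Replacing $w$ by $-w$ if necessary, we may assume that the indices with $u_i>0$ carry at least half of this sum. Put $a_i=\sqrt{Q_{ii}}/4$ on these indices and $a_i=0$ elsewhere. Let the $B_i$ be independent Bernoulli variables with means $a_i$, and let $S=\sum_iB_i\varphi(u_i)$. Using $u/2\le\varphi(u)\le u$ for $u>0$, and then Step 1,

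$$\mathbb ES\ge\frac{W\sqrt{\Psi(0,vL)}}{21},\qquad\operatorname{Var}S\le W\sqrt{\operatorname{tr}G}\;\mathbb ES\le46n\varepsilon\,\mathbb ES.$$

It suffices to show that $\mathbb ES\le736n\varepsilon$. Suppose not. By Chebyshev's inequality, $S>\mathbb ES/2$ with probability at least $3/4$. Consider the labelings $y^0_i=y^\star$ and $y^1_i=y^\star(1-2B_i)$, with observation laws $\mathbb P_0$ and $\mathbb P_1$. When $S>\mathbb ES/2$, we have $|\mu_{y^1}(w)-\mu_{y^0}(w)|=2S/n>2\varepsilon$.

The event $|f(w)-\mu_{y^0}(w)|>\varepsilon$ therefore has probability at most $\delta$ under $\mathbb P_0$ and at least $1/2$ under $\mathbb P_1$. By data processing,

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge L/2-\ln2>L/4.$$

However, both laws are products of Bernoulli laws. Their $i$th parameters differ by $a_i/K$, and the Bernoulli variance under $\mathbb P_0$ is $v/(4K^2)$. Bounding each relative entropy by the $\chi^2$ divergence gives

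$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le4\|a\|^2/v\le\operatorname{tr}Q/(4v)\le L/4,$$

a contradiction.

Steps 2 and 3 and Lemma 1(c) prove (b). For $v\ge1$, part (a) follows from (b) and Markov's inequality, with $\delta=1/100$ and $\varepsilon$ equal to ten times the left side of (a). For $v<1$, (2) gives $v\le4K^2\rho\le9\rho$. Lemmas 4 and 3 then yield

$$n^2\max_y\mathbb E\|f-\mu_y\|_W^2\ge\frac{\rho W^2\operatorname{tr}G}4\ge\frac{W^2v\operatorname{tr}G}{36}\ge\frac{W^2\Psi(v,0)}{36}.\qquad\square$$

We can now compare SloppySVM with the optimum. Note that $\mu_{\hat y}(w)$ is the only function of $t$ that is unbiased for $\mu_y(w)$ for all $y$, because the matrix $\mathbb P(t|y)$ is invertible.

**Proposition 4.** *(a) If all labels equal $y^\star$, then $\mathbb E\|\mu_{\hat y}-\mu_y\|_W^2\ge W^2v\operatorname{tr}G/(8n^2)$.*

*(b) For every $p\ge1$ and every estimate $f$,*

$$\max_y\mathbb E\|\mu_{\hat y}-\mu_y\|_W^p\le(4K)^p\max_y\mathbb E\|f-\mu_y\|_W^p.$$

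*Proof.* The error of $\mu_{\hat y}$ is $N(\xi)/n$. For (a), Lemma 3 gives

$$4\,\mathbb EN(\xi)^2\ge\mathbb EN(\xi-\xi')^2\ge W^2v\operatorname{tr}G/2.$$

For (b), the variable $\xi_i-\xi_i'$ takes each of the values $\pm2K$ with probability $\eta^{y_i}(1-\eta^{y_i})\le\rho$, and is $0$ otherwise. A convex function $h$ satisfies $h(\pm2K)\le(h(0)+h(\pm4K))/2$. Hence $\mathbb Eh(\xi_i-\xi_i')\le\mathbb Eh(4K\zeta_i)$, with $\zeta$ as in Lemma 4. Replacing one coordinate at a time,

$$\mathbb EN(\xi)^p\le\mathbb EN(\xi-\xi')^p\le(4K)^p\,\mathbb EN(\zeta)^p,$$

and Lemma 4 concludes. □

When $v<1$, we have $4K\le6$, so SloppySVM is optimal up to a constant in every moment. For larger $v$, it misses the optimum by a factor of order at least $\sqrt{v\operatorname{tr}G/\Psi(v,0)}$.

### 3.4 A Stochastic Subgradient Optimization Method

Like SloppySVM, the functional (4) need not be convex. Natarajan et al. [10] observed that online gradient descent needs convexity only in expectation. We combine this observation with our filter and with sampling without replacement, analyzed as in [14].

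Let $\Psi=\Psi(\bar v,0)>0$, and let $\tilde X$ come from an optimal pair. Fix $\ell'(u)=-\mathbb 1_{u<1}$, and define $\ell_e'$ and $\varphi'$ from it. Draw $H=\lceil n/2\rceil$ indices $i_1,\dots,i_H$ uniformly without replacement. Start at $w_1=0$. At step $k$, with $i=i_k$ and $u=\langle w_k,x_i\rangle$, put

$$d_k=\ell_e'(u)\,x_i-\hat y_i\varphi'(u)\,\tilde x_i.$$

Let $w_{k+1}$ be the projection of $w_k-\alpha d_k$ on the ball of radius $W$, where $\alpha=W\sqrt{2n/(9\Psi H)}$. Output the average $\bar w$ of $w_1,\dots,w_H$.

**Proposition 5.** *For every $y$,*

$$\mathbb E\mu_y(\bar w)-\min_{\|w\|\le W}\mu_y(w)\le\frac{10W}n\sqrt{\Psi(\bar v,0)}.$$

*Proof.* Let $w^\star$ be a minimizer. We have $|\ell_e'|\le1/2$, $\mathbb E\hat y_i^2\le2\bar v$ and $\operatorname{tr}G\le\Psi$. Hence $\mathbb E\|d_k\|^2\le(\frac12\operatorname{tr}G+4\bar v\operatorname{tr}M)/n\le9\Psi/(2n)$. Expanding $\|w_{k+1}-w^\star\|^2$ and summing gives

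$$\frac1H\sum_k\mathbb E\langle d_k,w_k-w^\star\rangle\le\frac{W^2}{2\alpha H}+\frac{9\alpha\Psi}{4n}\le\frac{3W\sqrt\Psi}n.$$

Let $\mu^k$ be the average noise-free hinge loss over the $n_k\ge n/2$ indices unused before step $k$. Given the past, the mean of $d_k$ is a subgradient of $\mu^k$ at $w_k$, plus the average of $y_i\varphi'(\langle w_k,x_i\rangle)(x_i-\tilde x_i)$ over these indices. By Lemma 2, this average has norm at most $2\sqrt\Psi/n$. Therefore

$$\mathbb E[\mu^k(w_k)-\mu^k(w^\star)]\le\mathbb E\langle d_k,w_k-w^\star\rangle+4W\sqrt\Psi/n.$$

Now $\mathbb E\mu^k(w^\star)=\mu_y(w^\star)$. The expectation of a convex function of a sample sum can only increase if we sample with replacement ([4, Theorem 4], whose proof applies to vectors). Symmetrization and Theorem 1 then give

$$\mathbb E\sup_{\|w\|\le W}\big(\mu_y(w)-\mu^k(w)\big)\le2W\sqrt{\frac{\operatorname{tr}G}{n\,n_k}}\le\frac{3W\sqrt\Psi}n.$$

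Add the three bounds and use the convexity of $\mu_y$. □

## 4 Illustrations

Assume $v\ge1$. The matrices $Q$ in Lemma 1(a) have trace at most $n$, so

$$\Psi(v,0)\le v\sum_{j\le\lceil n/v\rceil}\lambda_j(G),$$

where $\lambda_1(G)\ge\lambda_2(G)\ge\cdots$ are the eigenvalues of $G$. The filtered functional thus pays for the noise on at most $\lceil n/v\rceil$ eigenvalues, whereas SloppySVM pays on all of them.

Table 1 lists three samples of unit vectors. For orthogonal clusters, the pairs $(0,G)$ and $(\frac ndI,0)$ and the matrix $Q=\min(1,vd/n)\,G$ show that $\Psi(v,0)=n\min(v,n/d)$. In the last row, the upper bound uses $(I,\omega\mathbf 1\mathbf 1^\top)$, and the lower bound uses $Q=I$ and $Q=\frac vn\mathbf 1\mathbf 1^\top$.

| Inputs | SloppySVM | Minimax error, attained by (4) |
|---|---|---|
| All equal | $W\sqrt{v/n}$ | $W\sqrt{v/n}$ |
| $d$ orthogonal points, each repeated $n/d$ times | $W\sqrt{v/n}$ | $W\sqrt{\min(v/n,1/d)}$ |
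| $G=\omega\mathbf 1\mathbf 1^\top+(1-\omega)I$, $0\le\omega\le1$ | $W\sqrt{v/n}$ | $W\sqrt{(1+\omega v)/n}$ |

Table 1: Root mean square uniform errors, in the worst case over $y$ and up to universal constants, for $1\le v\le n$.

The first row shows that no better rate holds for all inputs at once. In the last row, take $\omega=1/v$ and $\varepsilon<W/(2\sqrt v)$. The labels are needed here, since an estimate that ignores them errs by at least $N(\mathbf 1)/n\ge W/(2\sqrt v)$ on one of the two constant labelings. SloppySVM needs a sample size of order $vW^2/\varepsilon^2$. The filtered functional needs only order $W^2/\varepsilon^2$.

## 5 Conclusion

We have shown that the program (3) gives, on every sample and up to universal constants, the minimax error for uniformly estimating the noise-free SVM functional. Filtering the inputs attains this error in polynomial time. Propositions 1 to 4 use only that $\varphi$ is odd with slopes in $[1/2,1]$, so they also cover the logistic loss and the smoothed hinge loss used in [15], with smoothing parameter at most $1$.

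The constants in the lower bound are far from optimized, and we assume known noise rates, as does [15]. Our lower bounds concern the estimation of the functional. We do not claim that Proposition 5 is optimal for its minimization on every sample, and that rate remains to be determined.
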